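# Estimating Sizes of Social Networks via Neighbor Lists

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Katzir, Liberty, Somekh and Cosma estimate the number $n$ of nodes of a graph with degrees $d_v\ge1$ and degree sum $D$. For relative error $\varepsilon$ and failure probability $\delta$, they use $O\big(\varepsilon^{-2}\delta^{-1}D/\min(\sqrt{\sum d_v^2},n)\big)$ degree-biased samples. Their estimator uses only the length of each sampled node's neighbor list. We assume that one query returns the whole list, and we use its contents.

Our first estimator counts adjacent samples. It replaces $1/\delta$ by $\ln(2/\delta)$, and it replaces $\sqrt{\sum d_v^2}$ by an explicit function $H$ of the degrees that is at least a quarter as large and can be polynomially larger. For constant $\varepsilon,\delta\le1/4$ we match this bound for every degree sequence, using graphs that may be disconnected and may have $O(\min(H,n))$ extra leaves. With $\bar d=D/n$ and $L=\varepsilon^{-2}\ln(2/\delta)$, the estimator also needs only $O(\sqrt{Ln/\bar d}+L\bar d)$ queries. This is worst-case optimal for small $\varepsilon,\delta$ when $L\bar d$ is at most a small multiple of $n$.

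Our second estimator counts overlapping lists. Let $\omega$ be the probability that two sampled lists overlap. For constant $\varepsilon,\delta\le1/4$ and maximum degree $O(\bar d+\bar d^{1/2}n^{1/6})$, it needs $O(\omega^{-1/2}+\bar d)$ queries. This is optimal on each such graph among estimators that follow non-adaptive random walks, and on each vertex-transitive graph among all algorithms.

**Keywords:** Size Estimation, Neighbor Lists, Query Complexity, Social Network

## 1. INTRODUCTION

An outsider who wants to check how many users a social network has must work through its public interface, which limits the number of calls. It is therefore important to extract as much as possible from each call.

The standard approach is due to Katzir, Liberty, Somekh and Cosma [KLSC14]. They sample nodes in proportion to their degrees, as a random walk does, and count repeated nodes. Their main result (Corollary 1 there) guarantees relative error $\varepsilon$ with probability $1-\delta$ once the number of samples satisfies
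$$r\ \ge\ 1+\frac{63}{\varepsilon^2\delta}\cdot\frac{D}{\min\big(\sqrt{\sum_v d_v^2},\,n\big)}.\tag{1}$$
For constant $\varepsilon,\delta$, this is tight if a sample reveals only its identity and degree [KMV17]. However, the interface described in [KLSC14] returns a list of friends. Kanade, Mallmann-Trenn and Verdugo [KMV17] asked what the complexity becomes when such a list costs one query.

In this work we give upper and lower bounds for that model at three levels of detail.

* **Given degrees.** For every graph without isolated nodes, $O(LD/\min(H,n))$ queries suffice, where $L=\varepsilon^{-2}\ln(2/\delta)$ and $H\ge\frac14\sqrt{\sum d_v^2}$ is defined in (5). For constant $\varepsilon,\delta\le1/4$ we prove a matching lower bound for every degree sequence. Its graphs may be disconnected and may contain $O(\min(H,n))$ extra leaves (Corollary 3 and Theorem 6).
* **Given size and density.** For small $\varepsilon,\delta$, and for $L\bar d$ at most a small multiple of $n$, the worst-case complexity is $\Theta(\sqrt{Ln/\bar d}+L\bar d)$. No logarithmic factors are hidden (Corollary 3 and Theorem 7).
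* **A given graph.** Suppose that $\varepsilon,\delta\le1/4$ are constant and the maximum degree is $O(\bar d+\bar d^{1/2}n^{1/6})$. Then $O(\omega^{-1/2}+\bar d)$ queries suffice, where $\omega$ is the probability that two sampled lists overlap. No estimator based on non-adaptive random walks can tell the graph from all graphs of twice its size with asymptotically fewer queries. For vertex-transitive graphs, no algorithm can (Theorems 4 and 8).

Section 2 fixes the model and reviews earlier work. Sections 3 and 4 present the two estimators. Section 5 proves the lower bounds, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2. BACKGROUND AND PRIOR WORK

Throughout, $G$ is a simple undirected graph with $n$ nodes, none of them isolated. Node $v$ has neighbor set $N(v)$ and degree $d_v$. We write
$$D=\sum_v d_v,\qquad \bar d=D/n,\qquad \Delta=\max_v d_v,\qquad p_v=d_v/D.$$
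The *volume* of a set of nodes is the sum of their degrees.

There are two kinds of query, each of unit cost. A *sample* returns an independent node $x\sim p$ together with $N(x)$. A *lookup* takes a previously seen node $v$ and returns $N(v)$. Lists are unordered and contain identifiers only. An algorithm must succeed however the identifiers are assigned. As in (1), we do not count the walk steps used to produce a sample.

For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, an *$(\varepsilon,\delta)$-estimate* is an output $\hat n$ with $\Pr(|\hat n-n|\ge\varepsilon n)\le\delta$. Note that $L=\varepsilon^{-2}\ln(2/\delta)>1$.

When only degrees are observed, estimating $D$ is the problem of estimating a sum from weighted samples, studied in [BT24, BMP26]. Ben-Hamou, Oliveira and Peres [BOP18] reduce the number of walk steps by counting intersections of whole trajectories. Chierichetti and Haddadan [CH18] prove lower bounds for crawlers that see neighbor lists. Our lower bounds reuse two standard devices: comparing a graph with two copies of itself [KMV17], and hiding many nodes of low degree [KMV17, CH18].

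Neighbor lists have been used for size estimation before. Kurant, Butts and Markopoulou [KBM12] count the edges induced by a sample, and Katzir and Hardiman [KH15] count common neighbors. Tětek and Thorup [TT22] study edge counting with lists when uniform node samples are available.

Closest to our first estimator is the work of Beretta, Chakrabarty and Seshadhri [BCS25]. They estimate the number of edges from random edges by selecting two degree classes and counting edges between samples from them. This takes $\tilde O(\varepsilon^{-2}\sqrt{n/\bar d})$ queries. They also prove that the order $\sqrt{n/\bar d}$ is tight for estimating $n$ when uniform node samples are available. We therefore credit them with the worst-case order $\sqrt{n/\bar d}$, up to factors in $\log n$, $\varepsilon$ and $\delta$. Their Question 1.7 asks whether the factors in $\log n$ and $\varepsilon$ can be improved. For size estimation in the present model we obtain the optimal dependence on all parameters, in the range of Theorem 7. Our second estimator goes polynomially below $\sqrt{n/\bar d}$ on suitable regular graphs.

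Two further ideas are borrowed. The logarithmic damping in (2) follows Catoni [Cat12], with a data-dependent scale in the spirit of Lee and Valiant [LV21]. The division by multiplicity in (6) is the union-counting device of Karp, Luby and Madras [KLM89].

## 3. ADJACENCY COUNTING

We fix the parameters
$$\eta=\varepsilon/16,\qquad t=\ln(10/\delta),\qquad K=4t/\eta^2,$$
so that $L\le K=O(L)$. We use the following form of the Chernoff bound. If a sum of independent variables in $[0,b]$ has mean at least $Kb$, then it is within a factor $1\pm\eta$ of its mean except with probability $2e^{-t}$.

Both estimators need the mean $q=\mathbb E\,w(x,y)$ of a symmetric function $w$ with values in $[0,1]$, where $x,y$ are independent samples. Draw samples $x_1,\dots,x_k,y_1,\dots,y_k$ and put $g(y)=\sum_i w(x_i,y)$. Define $\hat q$ as the unique positive solution of
$$\sum_{j=1}^k\ln\Big(1+\frac{t\,g(y_j)}{\eta k^2\hat q}\Big)=\frac t\eta.\tag{2}$$
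If all $g(y_j)$ vanish, the algorithm fails. Replacing $\ln(1+z)$ by $z$ would give the ordinary average over pairs. The logarithm limits the influence of a cluster of samples.

**LEMMA 1.** *Suppose that $\mathbb E_y w(x,y)\le\beta$ for every $x$, and that $\min(k^2q,\ kq/\beta)\ge K$. Then $|\hat q-q|<4\eta q$ except with probability $4e^{-t}$.*

The proof is in Appendix A.

A sample $u$, followed by a lookup of a uniform neighbor $v$, gives a uniform oriented edge. Write $Z=d_ud_v$. Given a budget of $r$ queries, our first estimator sets $k=\lfloor r/6\rfloor$ and proceeds as follows.

1. Draw $k$ edges, with products $Z_1,\dots,Z_k$. Let $M$ be the largest number with $\sum_j\min(1,Z_j/M)\ge2K$.
2. Draw $k$ fresh edges, and let $\hat\mu$ be the average of $\min(Z,M)$ over them.
3. Compute $\hat q$ from $2k$ fresh samples, using
$$w(x,y)=\mathbf 1[y\in N(x)]\,\min\Big(1,\frac{M}{d_xd_y}\Big).$$
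4. Put $\hat\psi=\frac1k\sum_i1/d_{x_i}$ and return
$$\hat n=\hat\psi\,\hat\mu/\hat q.\tag{3}$$

To motivate (3), fix $M$ and let $\mu=\mathbb E\min(Z,M)$. Summing over oriented edges gives
$$q=\sum_{(x,y)}\frac{\min(d_xd_y,M)}{D^2}=\frac\mu D.$$
Also $\mathbb E\hat\psi=n/D$, so $n=\mathbb E[\hat\psi]\,\mu/q$.

The cost is governed by the function
$$\Phi(s)=\mathbb E\min(1,\,sZ/D).$$
The product $s\Phi(s)$ increases continuously and strictly from $0$ to $\infty$. Let $\kappa(L)$ be the solution of $s\Phi(s)=L$.

**THEOREM 2.** *There is an absolute constant $C$ such that, for every graph, the estimator above gives an $(\varepsilon,\delta)$-estimate whenever*
$$r\ \ge\ C\big(\kappa(L)+L\bar d\big).$$

PROOF. Write $\kappa=\kappa(L)$, and choose $C$ so that $k\ge4K\kappa/L$ and $k\ge K\bar d$. Since $\Phi\le1$, we have $\kappa\ge L$. Hence $k\ge4K$ and $M$ is well defined.

Let $\varphi(m)=\mathbb E\min(1,Z/m)$. This function is continuous and non-increasing, while $m\varphi(m)$ is non-decreasing. Choose $M_+$ with $k\varphi(M_+)=K$, and put $M_-=D/\kappa$. Then $k\varphi(M_-)=kL/\kappa\ge4K$.

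By the Chernoff bound, the sum in step 1 is below $2K$ at $M_+$ and at least $2K$ at $M_-$, except with probability $e^{-K/3}+e^{-K/2}\le2e^{-t}$. In that case $M_-\le M<M_+$, and therefore
$$\frac{k\mu}{M}=k\varphi(M)\ge K,\qquad k^2q\ge\frac{k^2M_-\varphi(M_-)}{D}=\frac{k^2L}{\kappa^2}\ge K.\tag{4}$$

Condition on such an $M$. For every $x$,
$$\mathbb E_yw(x,y)=\sum_{y\in N(x)}\frac{\min(d_xd_y,M)}{d_xD}\le\frac MD.$$
By (4), Lemma 1 applies with $\beta=M/D$. The Chernoff bound applies to $\hat\mu$ by (4), and to $\hat\psi$ because $k/\bar d\ge K$.

The failure probabilities add up to $10e^{-t}=\delta$. Outside these events,
$$1-\varepsilon<\frac{(1-\eta)^2}{1+4\eta}\le\frac{\hat n}{n}\le\frac{(1+\eta)^2}{1-4\eta}<1+\varepsilon.\qquad\square$$

To compare this with (1), we need a bound that depends only on the degrees. List the nodes by increasing degree and number their half-edges consecutively from $1$ to $D$. Let $F(i)$ be the degree of the node that owns half-edge $i$. For integers $0\le h<D$, define
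$$\Lambda(h)=\sum_{i=1}^{D-h}F(i)\,F(D-h+1-i),\qquad H=\max\{h:\Lambda(h)\ge h^2\}.\tag{5}$$
Thus $\Lambda(h)$ discards the top $h$ half-edges and pairs the others in opposite order. It is non-increasing in $h$, and $H\ge1$.

**COROLLARY 3.** *For every graph, $H\ge\frac14\sqrt{\sum_vd_v^2}$. For an absolute constant $C$, the estimator gives an $(\varepsilon,\delta)$-estimate under either of the conditions*
$$r\ge\frac{C\ln(2/\delta)}{\varepsilon^2}\cdot\frac{D}{\min(H,n)}\qquad\text{or}\qquad r\ge C\Big(\sqrt{Ln/\bar d}+L\bar d\Big).$$

PROOF. Put $\sigma=\sqrt{\sum_vd_v^2}$, so that $\sum_iF(i)=\sigma^2$ and $\Delta\le\sigma\le D$. For $h\le\sigma/2$ we have $\Lambda(h)\ge\sigma^2-h\Delta\ge h^2$. Hence $H\ge\max(1,\lfloor\sigma/2\rfloor)\ge\sigma/4$.

For the first condition, take $s=D/H$. Then
$$s\Phi(s)=\frac1H\sum_{(u,v)}\min\Big(1,\frac{d_ud_v}{H}\Big),$$
where the sum runs over the $D$ oriented edges. We claim that the sum is at least $H$. This is clear if $H$ of its terms equal $1$.

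Otherwise, delete exactly $H$ terms, including all those equal to $1$. The remaining edges have $D-H$ distinct initial half-edges and $D-H$ distinct final half-edges. On each side, the sorted degrees dominate $F(1),\dots,F(D-H)$. By the rearrangement inequality, the remaining terms sum to at least $\Lambda(H)/H\ge H$. Thus $s\Phi(s)\ge1$. Since $\Phi$ is non-decreasing, $\kappa(L)\le LD/H$.

For the second condition, note that nodes of degree below $\bar d/4$ have volume at most $D/4$. Hence $Z\ge\bar d^2/16$ with probability at least $1/2$, and
$$\Phi(s)\ge\tfrac12\min\Big(1,\frac{s\bar d}{16n}\Big).$$
This gives $\kappa(L)\le\max\big(2L,\ 6\sqrt{Ln/\bar d}\big)$. Theorem 2 now yields both claims. □

Up to an absolute constant, the first condition is never more demanding than (1). For a $d$-regular graph, $D/H=\Theta(\sqrt{n/d})$, whereas $D/\sqrt{\sum d_v^2}=\sqrt n$.

### 3.1 Performance for online social networks

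Following [KLSC14], consider Zipfian degrees with maximum $d_m=\Theta(\sqrt n)$, and fix $\varepsilon,\delta$. Suppose there are $nj^{-\alpha}/\zeta+O(1)$ nodes of each degree $j\le d_m$, where $\zeta=\sum_{j\le d_m}j^{-\alpha}$.

For fixed $1<\alpha<2$, we have $\bar d=\Theta(n^{1-\alpha/2})$, and three quarters of the volume lies on nodes of degree $\Theta(d_m)$. Hence $\Lambda(h)=\Theta(Dn)$ for $h\le D/4$, and $H=\Omega(n)$. Corollary 3 requires $O(n^{1-\alpha/2})$ queries for every wiring of these degrees, while (1) requires order $n^{(3-\alpha)/4}$. At $\alpha=1.9$ the exponents are $0.05$ and $0.275$.

For $\alpha=2$, the case analyzed in [KLSC14], nodes of degree at most $j$ have volume $(n/\zeta)(\ln j+O(1))$. Thus $F(i)=\Theta(e^{\zeta i/n})$, and $\Lambda(h)=\Theta(Dd_m)$ for $h\le n$. It follows that $D/H=\Theta(n^{1/4}\sqrt{\log n})$, compared with $n^{1/4}\log n$ from (1).

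Theorem 2 can be much stronger for a particular wiring. With $\alpha=2$, suppose that a fraction $\Omega(1/\log^2n)$ of the edges join two nodes of degree $\Omega(d_m)$. This is the fraction that independent endpoint degrees would give. Then $\Phi(s)=\Omega(1/\log^2n)$ for $s\ge\log n$, and $O(\log^2n)$ queries suffice.

## 4. OVERLAP COUNTING ESTIMATOR

Two samples may share a neighbor long before any two samples are adjacent. For independent samples $x,y$, let
$$\omega=\Pr\big(N(x)\cap N(y)\ne\emptyset\big).$$
Our second estimator counts each overlapping pair once, however many neighbors the pair shares.

To turn $\omega$ into a size, take a two-step random walk $x,v,y$ from a sample $x$. This costs three queries and determines
$$Y=\frac{d_xd_vd_y}{|N(x)\cap N(y)|}.\tag{6}$$
A given walk has probability $1/(Dd_v)$. Summing first over $v$, we obtain
$$\mathbb EY=\frac1D\sum_{x,y:\,N(x)\cap N(y)\ne\emptyset}d_xd_y=D\omega.$$

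Moreover, $Y\ge d_xd_v$, and both $x$ and $v$ have law $p$. Two applications of Jensen's inequality give
$$D\omega\ \ge\ \mathbb E[d_xd_v]\ \ge\ e^{2\mathbb E\ln d_x}\ \ge\ (\mathbb E[1/d_x])^{-2}=\bar d^{\,2}.\tag{7}$$
Two independent samples are adjacent with probability $\mathbb E[d_xd_v]/D$, which is therefore at most $\omega$.

The estimator sets $k=\lfloor r/5\rfloor$ and lets $\hat\mu$ be the average of $Y$ over $k$ walks. It computes $\hat q$ by (2), with $w(x,y)=\mathbf 1[N(x)\cap N(y)\ne\emptyset]$, and returns (3).

**THEOREM 4.** *There is an absolute constant $C$ such that, for every graph, the overlap estimator gives an $(\varepsilon,\delta)$-estimate whenever*
$$r\ \ge\ C\Big(\sqrt{L/\omega}+L\bar d+\frac{L\Delta^3}{D\omega}\Big).$$
*In particular, if $\Delta\le A\max(\bar d,\ \bar d^{1/2}n^{1/6})$ with $A\ge1$, then $O\big(A^3L(\omega^{-1/2}+\bar d)\big)$ queries suffice.*

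PROOF. Here $q=\omega$. At most $\Delta^2$ nodes share a neighbor with a given node, so we may take $\beta=\Delta^3/D$. For large $C$, each of $k^2\omega$, $kD\omega/\Delta^3$ and $k/\bar d$ is at least $K$.

Lemma 1 therefore applies to $\hat q$. The Chernoff bound applies to $\hat\psi$ and, since $Y\le\Delta^3$, to $\hat\mu$. The last step in the proof of Theorem 2 gives the first claim.

For the second claim, (7) implies
$$\frac{\Delta^3}{D\omega}\le\min\Big(\frac{\Delta^3}{\bar d^{\,2}},\ \frac{\Delta^3}{\bar d^{3/2}n^{1/2}}\,\omega^{-1/2}\Big)\le A^3\max(\bar d,\ \omega^{-1/2}).\qquad\square$$

For an example with strong clustering, take the Cartesian product of a clique on $s$ nodes with an $s$-regular graph that has no 4-cycles. Here $\omega=\Theta(s^2/n)$. For $s=\Theta(n^{1/4})$ and constant $\varepsilon,\delta$, Theorem 4 uses $O(n^{1/4})$ queries. Among independent samples, the first adjacent pair appears only after order $n^{3/8}$ samples, and the first collision after order $n^{1/2}$.

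This example also shows why each pair should be counted once. If common neighbors are counted with multiplicity, as in [KH15], a constant fraction of the expected count comes from pairs in the same clique. Such pairs again require order $n^{3/8}$ samples.

## 5. LOWER BOUNDS

In this section identifiers are assigned at random from a fixed large set. A newly seen identifier then carries no information. If an algorithm gives $(1/4,1/4)$-estimates on two graphs whose sizes differ by a factor of at least two, its two transcript distributions have total variation distance at least $1/2$.

### 5.1 Networks of given degrees

The parameter $H$ also controls how finely a degree sequence can be split into components.

**LEMMA 5.** *For every graph $G$ there is a simple graph with the same degrees, apart from at most $28H$ additional leaves, whose squared component volumes sum to at most $6500H^2$. If $\Delta^2\le5H$, no additional leaves are needed.*

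The proof is in Appendix B.

**THEOREM 6.** *For every graph $G$ there are two graphs, possibly disconnected, with the following properties.*

1. *The degree sequence of each consists of one or two copies of that of $G$, together with at most $56\min(H,n)$ additional leaves. If $\Delta^2/5\le H\le n$, there are no additional leaves.*
2. *Every algorithm that gives $(1/4,1/4)$-estimates on both makes $\Omega(D/\min(H,n))$ queries.*

PROOF. Let the algorithm make at most $r$ queries.

If $H>n$, compare $G$ with the union of $G$ and $n$ isolated edges. The runs can be coupled until a sample lands on a new edge. This has probability at most $2rn/D$, so $r\ge D/(4n)$.

If $H\le n$, compare the graph $G_1$ of Lemma 5 with two disjoint copies of $G_1$. Generate each sample of the larger graph by sampling from $G_1$ and choosing a copy at random. Lookups never leave a component. The transcripts can therefore be coupled unless two samples of $G_1$ fall in the same component. This has probability at most $3250r^2H^2/D^2$, so $r=\Omega(D/H)$. □

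The additional leaves have stationary probability $O(\min(H,n)/D)$, which is the reciprocal of the query bound up to a constant. An asymptotically smaller sample would almost never contain one.

### 5.2 Networks of given size and density

**THEOREM 7.** *Let $N,d$ be positive integers, and let $\varepsilon\le1/40$, $\delta\le1/128$ and $2dL\le N$. Suppose an algorithm gives an $(\varepsilon,\delta)$-estimate on every connected graph with $N\le n\le3N$ and $d/2\le\bar d\le4d$. Then it makes $\Omega(\sqrt{LN/d}+Ld)$ queries.*

PROOF. For each term we construct two inputs that the algorithm distinguishes with error at most $2\delta$ on each. The Bretagnolle–Huber inequality [BH79] says that the two errors sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the relative entropy between the transcript distributions. Hence
$$\mathrm{KL}\ge\ln\frac1{8\delta}\ge\frac{\varepsilon^2L}{2}.\tag{8}$$
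We bound KL from above by the chain rule. The relative entropy between coins of biases $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. Let $r$ be the query budget.

*The term $Ld$.* Take the complete bipartite graph with sides of sizes $d$ and $N$. Mark each node of the large side independently, with probability $\rho=1/(4d)$ in the first input and $\rho'=(1+40\varepsilon)\rho$ in the second. Attach $d$ leaves to every marked node.

The expected numbers of leaves are $N/4$ and $N/4+10\varepsilon N$. Each count is within $\varepsilon N$ of its mean, except with probability $2e^{-2\varepsilon^2N/(3d)}\le\delta$. The graph then belongs to the stated class, and an estimate with error below $3\varepsilon N$ identifies the input.

A lookup can be answered by reading at most one mark. To answer a sample, draw a uniform half-edge of the fully marked graph and read the mark at the large-side end of its edge. Redraw if that edge is absent. Each round succeeds with probability at least $1/2$, so at most $2r$ marks are read in expectation.

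Each new mark contributes at most $800\varepsilon^2/d$ to KL. By (8), $r\ge Ld/3200$.

*The term $\sqrt{LN/d}$.* Put $m=\lceil N/d\rceil\ge2L$ and $m'=\lceil(1+3\varepsilon)m\rceil\le(1+4\varepsilon)m$. Take a cycle of length $m$ or $m'$. Replace each node by a class of $d$ nodes, and join consecutive classes completely. Both graphs belong to the stated class, and an accurate estimate distinguishes them. We may assume $r\le m/12$, since otherwise we are done.

We let every query reveal the queried class, its successor and its predecessor. Regard the cyclic order of the classes as uniformly random, expose it only when needed, and name the classes in order of appearance. Each query makes at most three draws of a class.

A sampled class is uniform. If $a$ arcs have been exposed, the classes form $m-a$ directed paths, including singletons. An unexposed successor is then uniform among the first classes of the other $m-a-1$ paths. Predecessors behave symmetrically.

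Thus every draw is uniform over $m-b$ candidates, or $m'-b$ in the second input, of which $e$ have already been seen. The numbers $b,e\le3r$ are determined by the past. Given that an old class is drawn, its law is the same in both inputs. The probabilities $\theta=e/(m-b)$ and $\theta'=e/(m'-b)$ of drawing an old class satisfy
$$\theta'\le\theta\le4r/m\le1/3,\qquad \theta-\theta'\le6\varepsilon\theta'.$$
Each draw therefore contributes at most $216\varepsilon^2r/m$, and $\mathrm{KL}\le648\varepsilon^2r^2/m$. By (8), $r\ge\sqrt{Lm}/36$. □

### 5.3 A single network

Call an algorithm *walk-based* if it fixes a list of lengths in advance and runs independent simple random walks of those lengths from independent samples. It pays one query per visit, sees all the visited neighbor lists, and may process them in any way. The estimator of [KLSC14] and both of ours are walk-based.

**THEOREM 8.** *Let $G$ be any graph, and let an algorithm make $r\le(\omega^{-1/2}+\bar d)/20$ queries. Suppose that the algorithm is walk-based or that $G$ is vertex-transitive. Then there is a graph $G'$ with $2n$ nodes, connected if $G$ is, such that the algorithm does not give $(1/4,1/4)$-estimates on both $G$ and $G'$.*

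PROOF. We first find a disjoint union $G''$ of $G$ and another graph on $n$ nodes whose transcript distribution is within $1/5$ of that of $G$.

If $\bar d\ge\omega^{-1/2}$, add a path on $n$ nodes. Some sample hits it with probability at most $2r/\bar d\le1/5$.

Otherwise, add a second copy of $G$. Consider an auxiliary run in which every sample opens a new disjoint copy of $G$. Map each of these copies onto $G$. Use the identity in the walk-based case, and independent uniform automorphisms in the vertex-transitive case.

Two nodes queried in different copies have independent images with law $p$. In the walk-based case this follows from stationarity. In the vertex-transitive case it holds conditionally on the entire auxiliary run. By the remark after (7), the images are within distance two with probability at most $2\omega$.

Except with probability $r^2\omega$, the map is therefore injective on the set of all nodes seen. Until injectivity first fails, the auxiliary run can be coupled with a run on $G$. Sending each auxiliary copy to a random half of $G''$ couples it with a run on $G''$ in the same way. The distance between those two runs is at most $2r^2\omega\le1/50$.

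Finally, form $G'$ by adding an edge between uniformly chosen nodes in the two halves of $G''$. A run on $G''$ queries an endpoint with probability at most $r/n$. The new edge changes the law of each sample by at most $1/n$. Since $\omega\ge\sum_vp_v^2\ge1/n$ and $\bar d\le n$, we have $r\le n/10$. Some choice of edge thus changes the transcript distribution by at most $1/5$. The total distance is at most $2/5<1/2$. □

The graph $G'$ has volume at most $3D$. Hence it has overlap probability at least $\omega/9$, average degree $\Theta(\bar d)$, and maximum degree at most $\Delta+2$. Under the degree condition of Theorem 4, with $A$ constant, our estimator gives $(1/4,1/4)$-estimates on both graphs with $O(\omega^{-1/2}+\bar d)$ queries.

## 6. CONCLUSIONS

We gave two size estimators that use the contents of neighbor lists. Adjacency counting is never worse than the bound of [KLSC14] by more than a constant factor, and it can be polynomially better. It is optimal in the senses of Theorems 6 and 7. Under a bound on the maximum degree, overlap counting is optimal on each individual graph in the sense of Theorem 8.

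The constants have not been optimized, and we report no experiments. Two cases remain open: exact degree sequences outside the range $\Delta^2/5\le H\le n$, and individual graphs with very uneven degrees.

## 7. REFERENCES

[BCS25] L. Beretta, D. Chakrabarty, and C. Seshadhri. Faster estimation of the average degree of a graph using random edges and structural queries. arXiv:2507.06925, 2025.

[BH79] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 47, 1979.

[BLM00] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16, 2000.

[BMP26] A. Bhattacharya, S. Mondal, and P. Pradhan. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134, 2026.

[BOP18] A. Ben-Hamou, R. I. Oliveira, and Y. Peres. Estimating graph parameters with random walks. *Mathematical Statistics and Learning*, 1:375–399, 2018.

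[BT24] L. Beretta and J. Tětek. Better sum estimation via weighted sampling. *ACM Transactions on Algorithms*, 2024.

[Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

[CH18] F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. In *Proc. ICALP*, 2018.

[EG60] P. Erdős and T. Gallai. Graphs with prescribed degrees of vertices (in Hungarian). *Matematikai Lapok*, 11, 1960.

[Gal57] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.

[KBM12] M. Kurant, C. T. Butts, and A. Markopoulou. Graph size estimation. arXiv:1210.0460, 2012.

[KH15] L. Katzir and S. J. Hardiman. Estimating clustering coefficients and size of social networks via random walk. *ACM Transactions on the Web*, 9(4), 2015.

[KLM89] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10, 1989.

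[KLSC14] L. Katzir, E. Liberty, O. Somekh, and I. A. Cosma. Estimating sizes of social networks via biased sampling. *Internet Mathematics*, 10, 2014.

[KMV17] V. Kanade, F. Mallmann-Trenn, and V. Verdugo. How large is your graph? In *Proc. DISC*, 2017.

[LV21] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. In *Proc. FOCS*, 2021.

[Rys57] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

[TT22] J. Tětek and M. Thorup. Edge sampling and graph parameter estimation via vertex neighborhood accesses. In *Proc. STOC*, 2022.

## APPENDIX

## A. CONCENTRATION OF THE PAIR COUNT

We prove Lemma 1 using the following result of [BLM00]. Let $f\ge0$ be a function of independent variables. Suppose there are functions $f_i$, with $f_i$ not depending on the $i$th variable, such that $0\le f-f_i\le\beta$ and $\sum_i(f-f_i)\le f$. Then, for $u>0$,
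$$\Pr(f\le\mathbb Ef-u)\le\exp\Big(-\frac{u^2}{2\beta\,\mathbb Ef}\Big).\tag{9}$$

Put $m=kq$, so that the hypotheses read $km\ge K$ and $m/\beta\ge K$. Define
$$S(\lambda)=\sum_j\ln(1+\lambda g(y_j)),\qquad \lambda_\pm=\frac{t}{\eta km(1\pm4\eta)}.$$
By monotonicity in (2), it suffices to show $S(\lambda_+)<t/\eta<S(\lambda_-)$.

**The first inequality.** The variable $\mathbb E_yg(y)$ is a sum of $k$ independent terms in $[0,\beta]$, with mean $m$. It is at most $(1+\eta)m$ except with probability $e^{-t}$. Conditionally on the $x_i$,
$$\mathbb E\,e^{S(\lambda)}=\big(1+\lambda\mathbb E_yg(y)\big)^k\le e^{k\lambda\mathbb E_yg(y)}.$$
By Markov's inequality, except with total probability $2e^{-t}$,
$$S(\lambda_+)\le(1+\eta)km\lambda_++t=\frac t\eta\Big(\frac{1+\eta}{1+4\eta}+\eta\Big)<\frac t\eta.$$

**The second inequality.** Let $\lambda=\lambda_-\le2t/(\eta km)$. The hypotheses give $\lambda\le\eta/2$ and $\lambda k\beta\le\eta/2$. Define
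$$\chi(z)=\frac{z}{1+\lambda z},\qquad f(x_1,\dots,x_k)=\mathbb E_y\,\chi(g(y)).$$

For fixed $y$, the variable $g(y)$ is a sum of independent terms in $[0,1]$. Its mean is at most $k\beta$, by the symmetry of $w$. Hence $\mathbb Eg(y)^2\le(1+k\beta)\,\mathbb Eg(y)$. Since $z-\lambda z^2\le\chi(z)\le z$, averaging over $y$ gives
$$(1-\eta)m\le\mathbb Ef\le m.$$

Let $f_i$ be defined like $f$, with $x_i$ omitted. As $\chi$ is increasing and 1-Lipschitz, $0\le f-f_i\le\beta$. Concavity and $\chi(0)=0$ give $\chi(z)-\chi(z-a)\le(a/z)\chi(z)$ for $0\le a\le z$ and $z>0$. Apply this with $z=g(y)$ and $a=w(x_i,y)$, sum over $i$, and average over $y$. The result is $\sum_i(f-f_i)\le f$.

By (9) with $u=\eta m$, we have $f\ge(1-2\eta)m$ except with probability $e^{-t}$. Conditionally on the $x_i$,
$$\mathbb E\,e^{-S(\lambda)}=(1-\lambda f)^k\le e^{-k\lambda f}.$$
By Markov's inequality, except with total probability $2e^{-t}$,
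$$S(\lambda_-)\ge(1-2\eta)km\lambda_--t=\frac t\eta\Big(\frac{1-2\eta}{1-4\eta}-\eta\Big)>\frac t\eta.\qquad\square$$

## B. REALIZING THE DEGREES WITH SMALL COMPONENTS

We prove Lemma 5. Put $h=4H$. Corollary 3 gives $\Delta\le h$. If $D\le4h$, the graph $G$ itself satisfies the lemma, so assume $D>4h$. By the maximality of $H$,
$$\Lambda(h)\le\Lambda(H+1)<(H+1)^2\le4H^2.$$

Call an integer a *boundary* if it is $0$ or the number of the last half-edge of a node. Let $D_0$ be the largest boundary not exceeding $D-3h$. Then $D_0>D-4h$.

**Forming blocks.** We pair nodes of high degree with nodes of low degree, working inward from $D_0$ and from $0$. Start with $z_0=0$. As long as $z_j+h\le D_0/2$, put
$$a_j=F(D_0-z_j),\qquad b_j=F(z_j+h),$$
so that $b_j\le a_j$.

For $z_j+h<i\le z_j+2h$, we have $F(i)\ge b_j$ and $D-h+1-i\ge D_0-z_j$. Therefore
$$F(i)\,F(D-h+1-i)\ge a_jb_j.\tag{10}$$
Summing these $h$ terms of $\Lambda(h)$ gives $a_jb_j\le4H^2/h=H$.

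Let $z_{j+1}$ be the smallest integer at least $z_j+2a_jb_j$ for which $D_0-z_{j+1}$ is a boundary. The length $\ell_j=z_{j+1}-z_j$ satisfies
$$2a_jb_j\le\ell_j\le3a_jb_j\le h.$$
The intervals $(z_j+h,\ z_{j+1}+h]$ are disjoint, and (10) holds on the $j$th of them. Hence
$$\sum_j\ell_j^2\le3\sum_j\ell_ja_jb_j\le3\Lambda(h)\le12H^2.\tag{11}$$

Let $A_j$ be the set of nodes that own the half-edges in $(D_0-z_{j+1},\ D_0-z_j]$. Let $B_j$ be the set of nodes whose last half-edge lies in $(z_j,z_{j+1}]$. All these sets are disjoint, because $z_{j+1}\le D_0/2$. Block $j$ is $A_j\cup B_j$.

**Wiring a block.** Degrees are at most $a_j$ in $A_j$ and at most $b_j$ in $B_j$. The volume of $A_j$ is $\ell_j$, and that of $B_j$ differs from it by some amount $e_j<b_j$. In particular, each side has at least $b_j$ nodes, and the block has volume at most $3\ell_j$.

On the heavier side, take one half-edge from each of $e_j$ distinct nodes and match these in pairs. If $e_j$ is odd, one spare half-edge remains. The two sides now have the same residual degree sum $T\ge a_jb_j$.

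By the Gale–Ryser theorem [Gal57, Rys57], two nonnegative integer sequences $(\alpha_u)$ and $(\gamma_v)$ with equal sums are the degrees of a simple bipartite graph if, for every $i$, the $i$ largest $\alpha_u$ sum to at most $\sum_v\min(\gamma_v,i)$. Apply this to the residual degrees of $A_j$ and $B_j$. For $i\ge b_j$ the right side is $T$. For $i<b_j$ it is at least $Ti/b_j\ge ia_j$. The required bipartite graph therefore exists.

**The remaining nodes.** When the process stops at $z_J$, we have $D_0-2z_J<2h$. The nodes outside all blocks have volume at least $3h=12H$ and at most
$$(D-D_0)+(D_0-2z_J)+\Delta\le7h=28H.$$
They form one last block.

Join the spare half-edges of different blocks in pairs. If one is left over, join it to a node of the last block. Attach a new leaf to every half-edge that is still free. This adds at most $28H$ leaves, and the last block with its leaves has volume at most $56H$.

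The resulting graph is simple, and every component lies in a single block or in one of the disjoint joined pairs of blocks. By (11), the squared component volumes sum to at most
$$2\big(9\cdot12H^2+(56H)^2\big)\le6500H^2.$$

Finally, suppose that $\Delta^2\le5H$. Before leaves are added, the residual degrees in the last block have an even sum $T\ge12H-1\ge2\Delta^2$. By the Erdős–Gallai theorem [EG60], a non-increasing sequence $(\alpha_u)$ of nonnegative integers with even sum is the degree sequence of a simple graph if, for every $i$,
$$\sum_{u\le i}\alpha_u\le i(i-1)+\sum_{u>i}\min(\alpha_u,i).$$
The left side is at most $i\Delta$. For $i>\Delta$, the first term on the right is at least $i\Delta$. For $i\le\Delta$, the second term is at least $(i/\Delta)(T-i\Delta)\ge i\Delta$. The last block can therefore be wired internally, with no new leaves. □
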